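# Tseng's extragradient method for inconsistent bilevel split variational inequalities and the role of boundedness

Claude

*Autonomous unpublished manuscript*

**Abstract**

Convergence theorems for the bilevel split variational inequality problem assume that the lower-level split problem has a solution. We ask whether one iteration can solve the problem when this is so and still converge to a meaningful point when it is not. Suppose that each lower-level variational inequality is solvable on its own, with a Lipschitz continuous mapping that is either monotone, or pseudomonotone with a weak continuity property. For each $\theta>0$ we give a self-adaptive Tseng-type method that converges strongly to the solution of every consistent problem. On an inconsistent problem satisfying a boundedness condition, it converges strongly to a solution of the first inequality whose image is within $1+\theta$ times the least possible distance from the solutions of the second.

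We then show that every method that learns the first mapping through evaluations, even a randomized one, needs boundedness. Suppose that the constraints are strictly feasible, the first space has dimension at least three, and the linear operator has rank at least two. Then a method that solves all consistent problems and stays bounded on the inconsistent ones exists if and only if the split feasible set is bounded. For unconstrained monotone problems with a nonzero linear operator and a nonempty bounded set of best compromises, such a method exists if and only if the first space is finite-dimensional.

**AMS subject classifications (2020):** Primary 47J25; Secondary 65K15, 90C33, 90C60.

**Keywords:** Bilevel split variational inequality problem; Inconsistent problem; Tseng's extragradient method; Strong convergence; Oracle lower bound.

## 1 Introduction

Consider real Hilbert spaces $\mathcal H_1,\mathcal H_2$, nonempty closed convex sets $C\subset\mathcal H_1$ and $Q\subset\mathcal H_2$, a bounded linear operator $A:\mathcal H_1\to\mathcal H_2$, and mappings $F_i:\mathcal H_i\to\mathcal H_i$. Write
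$$\operatorname{Sol}(X,G)=\{x\in X:\langle G(x),y-x\rangle\ge0\text{ for all }y\in X\},$$
and put $S_1=\operatorname{Sol}(C,F_1)$ and $S_2=\operatorname{Sol}(Q,F_2)$. The split variational inequality problem (SVIP) of Censor, Gibali, and Reich [6] asks for a point of
$$\Omega=\{x\in S_1:Ax\in S_2\}.$$
We call it *consistent* if $\Omega\ne\emptyset$. For $F_1=F_2=0$ it is the split feasibility problem, with solution set $\Gamma=\{x\in C:Ax\in Q\}$. Given a strongly monotone Lipschitz continuous mapping $F$ on $\mathcal H_1$, the bilevel problem (BSVIP) of [2] is
$$\text{Find }x^*\in\Omega\text{ such that }\langle F(x^*),x-x^*\rangle\ge0\quad\text{for all }x\in\Omega.\tag{1}$$

Huy et al. [10] solved (1) with a self-adaptive form of Tseng's method [14], and Van and Anh [15] gave a two-step inertial version. Both theorems require consistency. Yet in the production and consumption model of [15, Section 4], with nonnegative capacities and a nonzero nonnegative demand, $S_1$ and $S_2$ are nonempty while $\Omega$ is empty (see Section 5). This suggests the following question.

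*Can one iteration solve (1) whenever $\Omega\neq\emptyset$, and converge to a good compromise otherwise, without being told which case holds?*

To make this precise, suppose that $S_1,S_2\neq\emptyset$ and define
$$\operatorname{gap}(x)=\operatorname{dist}(Ax,S_2),\qquad \Delta=\inf_{x\in S_1}\operatorname{gap}(x),\qquad \Omega_0=\{x\in S_1:\operatorname{gap}(x)=\Delta\}.$$
The points of $\Omega_0$ are the *best compromises*. For $\theta>0$, we call $x^*\in S_1$ a *$\theta$-solution* if
$$\operatorname{gap}(x^*)\le(1+\theta)\Delta\quad\text{and}\quad\langle F(x^*),x-x^*\rangle\ge0\ \text{ for all }x\in S_1\text{ with }\operatorname{gap}(x)\le\operatorname{gap}(x^*).\tag{2}$$
For a consistent problem, the only $\theta$-solution is the solution of (1).

Inconsistency is harmless in the split feasibility problem, since the CQ algorithm converges weakly to a point of $\Omega_0$ whenever there is one [5]. That algorithm projects onto $S_1=C$ and $S_2=Q$, whereas our sets are known only implicitly. The closest results we know for implicit sets concern best approximation pairs in Euclidean space, with $A=I$. Aharoni, Censor, and Jiang [1] treat polyhedra. Censor, Mansour, and Reem [7] treat finite intersections of compact convex sets when the pair is unique.

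Minimizing the gap is also a hierarchical problem whose objective is not strongly convex. For a convex minimization lower level in Euclidean space, Solodov's method [13] drives the distance to a bounded solution set to zero. For a monotone lower level, Boţ et al. [4] obtain weak convergence of averages under a summability condition on the Fitzpatrick function. In the negative direction, Zhang et al. [18] show that zero-respecting methods cannot approximate the optimal value of a simple bilevel problem within a prescribed number of steps. Their hard instance depends on that number.

In this paper we construct an iteration that converges strongly to a $\theta$-solution under the hypotheses of [15] on the mappings, provided that the problem is consistent or satisfies one of two boundedness conditions (Theorem 1). It needs no uniqueness, polyhedrality, error bound, or summability condition. The price is the factor $1+\theta$; we do not treat $\theta=0$.

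We then show that the boundedness conditions belong to the problem itself. Under strict feasibility, with $\dim\mathcal H_1\ge3$ and $\operatorname{rank}A\ge2$, the answer to the question is positive for all admissible $F_1,F_2$ exactly when $\Gamma$ is bounded (Theorem 2). If $\Gamma$ is unbounded, every method that solves the consistent problems has unbounded output on some inconsistent one. For unconstrained monotone problems with $A\neq0$, it suffices that $\Omega_0$ be nonempty and bounded exactly when $\dim\mathcal H_1<\infty$ (Theorem 3).

Section 2 collects the tools. Section 3 presents and analyzes the algorithm, and Section 4 proves the converse results. Section 5 returns to the production model.

## 2 Preliminaries

We write $\to$ and $\rightharpoonup$ for strong and weak convergence, $P_X$ for the metric projection onto $X$, and $\mathbb B_r$ for the closed ball of radius $r$ about the origin. In this section, $X$ is a nonempty closed convex subset of a real Hilbert space, and $G$ is an $L$-Lipschitz continuous mapping of that space into itself.

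**Definition 1.** The mapping $G$

(i) is *pseudomonotone on $X$* if $\langle G(y),x-y\rangle\ge0$ implies $\langle G(x),x-y\rangle\ge0$ for $x,y\in X$;

(ii) has *property* (W) if $\limsup_n\langle G(x^n),y-y^n\rangle\le\langle G(\bar x),y-\bar y\rangle$ for every $y$, whenever $x^n\rightharpoonup\bar x$ and $y^n\rightharpoonup\bar y$.

Property (W) is the continuity hypothesis of [10, 15], and it is automatic in finite dimensions. If $G$ is pseudomonotone on $X$, Minty's lemma gives
$$\operatorname{Sol}(X,G)=\{x\in X:\langle G(y),y-x\rangle\ge0\text{ for all }y\in X\},\tag{3}$$
so this set is closed and convex.

Fix $\nu\in(0,1)$. The self-adaptive Tseng step from $x$ with step size $\tau>0$ is
$$z=P_X(x-\tau G(x)),\quad t=z-\tau(G(z)-G(x)),\quad \tau^+=\min\Big\{\tau,\frac{\nu\|x-z\|}{\|G(x)-G(z)\|}\Big\},\tag{4}$$
with $\tau^+=\tau$ if $G(x)=G(z)$. The projection inequality and Lipschitz continuity give
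$$\langle G(z),y-z\rangle\ge-(\tau^{-1}+L)\|x-z\|\,\|y-z\|\quad\text{for all }y\in X.\tag{5}$$

**Lemma 1.** ([10]; see [15, Lemma 1]) If $G$ is pseudomonotone on $X$ and $p\in\operatorname{Sol}(X,G)$, then
$$\|t-p\|^2\le\|x-p\|^2-\big(1-\nu^2(\tau/\tau^+)^2\big)\|x-z\|^2.$$

**Lemma 2.** (cf. [10]) Let $G$ be monotone or have property (W). Suppose that $z^n=P_X(x^n-\tau_nG(x^n))$, $\inf_n\tau_n>0$, $x^n-z^n\to0$, and $x^n\rightharpoonup\bar x$. Then $\bar x\in\operatorname{Sol}(X,G)$.

*Proof.* We have $z^n\rightharpoonup\bar x\in X$. By (5), $\liminf_n\langle G(z^n),y-z^n\rangle\ge0$ for $y\in X$. Under (W) this gives the claim directly. If $G$ is monotone, it gives $\langle G(y),y-\bar x\rangle\ge0$, and (3) applies. □

**Lemma 3.** ([16]) Let $a_n\ge0$, $\tau_n\in(0,1)$, $\sum_n\tau_n=\infty$, and $a_{n+1}\le(1-\tau_n)a_n+\tau_nb_n$. If $\limsup_nb_n\le b$ with $b\ge0$, then $\limsup_na_n\le b$.

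The usual statement has $b=0$. Applying it to $\max\{a_n-b,0\}$ gives the form above.

## 3 The algorithm and its convergence

**Assumption 1.**

$A_1$) $F$ is strongly monotone and Lipschitz continuous on $\mathcal H_1$.

$A_2$) $F_1$ and $F_2$ are Lipschitz continuous on their spaces and pseudomonotone on $C$ and $Q$, respectively. Each is monotone or has property (W).

$A_3$) $S_1\neq\emptyset$ and $S_2\ne\emptyset$.

**Assumption 2.** At least one of the following holds.

$B_0$) $\Omega\neq\emptyset$.

$B_1$) The set $\Gamma_r=\{x\in C:\operatorname{dist}(Ax,Q)\le r\}$ is bounded for every $r>0$. This holds, for example, if $C$ is bounded.

$B_2$) $\dim\mathcal H_1<\infty$, the mappings $F_1,F_2$ are monotone, and $\Omega_0$ is nonempty and bounded.

In each case $\Omega_0\ne\emptyset$. Under $(B_1)$, this holds because the continuous convex function $\operatorname{gap}$ attains its minimum on the bounded closed convex set $\{x\in S_1:\operatorname{gap}(x)\le\Delta+1\}$.

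We add a slack variable $e$ and work in $\mathcal H=\mathcal H_1\times\mathcal H_2$ with
$$\mathcal K=\{(x,e):x\in S_1,\ Ax+e\in S_2\},\qquad\Phi(x,e)=(F(x),e).$$
The set $\mathcal K$ is nonempty, closed, and convex, and $\|e\|\ge\operatorname{gap}(x)\ge\Delta$ on it. Under Assumption 2 we fix a point $p^0\in\mathcal K$ whose second component has norm $\Delta$.

A *sweep* from $q=(x,e)$ with step sizes $\lambda,\mu>0$ computes
$$\begin{aligned}
z&=P_C(x-\lambda F_1(x)),& t&=z-\lambda(F_1(z)-F_1(x)),\qquad u=At+e,\\
v&=P_Q(u-\mu F_2(u)),& w&=v-\mu(F_2(v)-F_2(u)),
\end{aligned}$$
and returns
$$W(q)=\big(t+\delta A^*(w-u),\ e+\delta(w-u)\big),\qquad\delta=\frac{\|w-u\|^2}{\|A^*(w-u)\|^2+\|w-u\|^2},$$
with $\delta=1$ if $w=u$. It then updates $\lambda$ and $\mu$ as in (4). Its *residual* is $R=(\|x-z\|^2+\|u-v\|^2)^{1/2}$. A *run* is a sequence of sweeps from arbitrary points, each using the step sizes left by the preceding one.

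---

**Algorithm 1**

**Step 0.** Choose $\theta>0$, $\nu\in(0,1)$, $\{\varepsilon_n\}\subset(0,1)$, and $\{\eta_n\}\subset[0,\infty)$ with $\varepsilon_n\to0$, $\sum_n\varepsilon_n=\infty$, and $\eta_n/\varepsilon_n\to0$. Put $\sigma_n=(n+1)^{-1/2}$. Steps 2 and 4 form two separate runs, with arbitrary positive initial step sizes.

**Step 1.** Take $\hat q^0,q^{-2},q^{-1},q^0\in\mathcal H$ and $n=0$. We write $\hat q^n=(\hat x^n,\hat e^n)$ and $q^n=(x^n,e^n)$.

**Step 2.** Estimate the gap:
$$(\hat x^{n+1},\tilde e^n)=W(\hat q^n),\qquad\hat e^{n+1}=\frac{\tilde e^n}{1+\sigma_n},\qquad\Delta_n=\frac1{n+1}\sum_{k=1}^{n+1}\|\hat e^k\|.$$

**Step 3.** Compute $y^n=q^n+\alpha_n(q^n-q^{n-1})+\beta_n(q^{n-2}-q^{n-1})$, with any $\alpha_n,\beta_n\ge0$ for which each inertial term has norm at most $\eta_n$.

**Step 4.** With $r_n=(1+\theta)\Delta_n$, compute $s^n=P_{\mathcal H_1\times\mathbb B_{r_n}}(W(y^n))$.

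**Step 5.** Compute $q^{n+1}=s^n-\varepsilon_n\Phi(s^n)$, increase $n$ by one, and return to Step 2.

---

**Remark 1.** An iteration uses two projections onto $C$, two onto $Q$, and one onto a ball. It requires no Lipschitz constant, operator norm, or diameter. The sweep and the inertial step are adapted from [10, 15], and $\delta$ is a step size of the type in [11]. Step 2 is a diagonal scheme in the spirit of [13], and Step 5 is Yamada's hybrid steepest descent step [17]. Enlarging a residual level by a fixed factor is familiar from the discrepancy principle [8].

**Lemma 4.** Let Assumption 1 hold, and consider a run from points $\omega^n\in\mathcal H$ with residuals $R_n$. There are $c_1,c_2>0$ and $n_0$ such that:

(a) $\|W(\omega^n)-p\|^2\le\|\omega^n-p\|^2-c_1R_n^2$ for all $p\in\mathcal K$ and $n\ge n_0$;

(b) $\|W(\omega^n)-\omega^n\|\le c_2R_n$ for all $n$;

(c) if $R_n\to0$ and $\omega^n\rightharpoonup\bar\omega$ along a subsequence, then $\bar\omega\in\mathcal K$.

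*Proof.* Let $L_i>0$ be a Lipschitz constant of $F_i$. The step sizes are nonincreasing and bounded below by $\min\{\lambda_0,\nu/L_1\}$ and $\min\{\mu_0,\nu/L_2\}$. Ratios of successive step sizes therefore tend to one. Hence the coefficient in Lemma 1 is eventually at least $c_0=(1-\nu^2)/2$ in both spaces.

Write $\omega^n=(x,e)$ and $T(x,e)=Ax+e$, so that $T^*y=(A^*y,y)$. We have
$$\delta\|T^*(w-u)\|^2=\|w-u\|^2,\qquad (1+\|A\|^2)^{-1}\le\delta\le1.$$
For $p\in\mathcal K$ we have $Tp\in S_2$, so for large $n$,
$$\begin{aligned}
\|W(\omega^n)-p\|^2&=\|(t,e)-p\|^2+2\delta\langle u-Tp,w-u\rangle+\delta\|w-u\|^2\\
&=\|(t,e)-p\|^2+\delta\big(\|w-Tp\|^2-\|u-Tp\|^2\big)\\
&\le\|\omega^n-p\|^2-c_0\|x-z\|^2-\delta c_0\|u-v\|^2.
\end{aligned}$$
This proves (a). Part (b) follows from
$$\|t-x\|\le(1+\lambda_0L_1)\|x-z\|,\qquad\|\delta T^*(w-u)\|\le\|w-u\|\le(1+\mu_0L_2)\|u-v\|.$$
In (c), we have $t-x\to0$, and hence $u\rightharpoonup T\bar\omega$ along the subsequence. Lemma 2 now applies in both spaces. □

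**Lemma 5.** In the setting of Lemma 4, assume $(B_1)$ or $(B_2)$. If, along a subsequence, $R_n\to0$ and the second components of $\omega^n$ are bounded, then that subsequence of $\{\omega^n\}$ is bounded.

*Proof.* We work along the subsequence. In each sweep, $Az-v=A(z-t)+(u-v)-e$. Thus the points $z^n\in C$ and $v^n\in Q$ have $Az^n-v^n$ bounded. It suffices to bound $\{z^n\}$, and under $(B_1)$ this is immediate.

Assume $(B_2)$ and suppose that $\{z^n\}$ is unbounded. Along a further subsequence, $\|z^n\|\to\infty$ and $z^n/\|z^n\|\to\bar z\ne0$. Then $v^n/\|z^n\|\to A\bar z$, so $\bar z$ and $A\bar z$ lie in the recession cones of $C$ and $Q$. Monotonicity and (5) give
$$\langle F_1(y),y-z^n\rangle\ge-o(1)\|y-z^n\|\quad\text{for }y\in C.$$
Dividing by $\|z^n\|$ yields $\langle F_1(y),\bar z\rangle\le0$. In the same way, $\langle F_2(y),A\bar z\rangle\le0$ for $y\in Q$.

By (3), $S_1+s\bar z\subset S_1$ and $S_2+sA\bar z\subset S_2$ for all $s\ge0$. Hence $\Omega_0+s\bar z\subset\Omega_0$, which contradicts $(B_2)$. □

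**Lemma 6.** Under Assumptions 1 and 2, $\Delta_n\to\Delta$.

*Proof.* Let $\hat R_n$ be the residuals in Step 2, let $e'$ be the second component of $p^0$, and put $a_n=\|\hat q^n-p^0\|^2$. Since $\tilde e^n=(1+\sigma_n)\hat e^{n+1}$,
$$\|\tilde e^n-e'\|^2-\|\hat e^{n+1}-e'\|^2\ge2\sigma_n\langle\hat e^{n+1},\hat e^{n+1}-e'\rangle\ge\sigma_n(\|\hat e^{n+1}\|^2-\Delta^2).$$
Together with Lemma 4(a), this gives
$$a_{n+1}+c_1\hat R_n^2+\sigma_n\|\hat e^{n+1}\|^2\le a_n+\sigma_n\Delta^2\quad\text{for }n\ge n_0.\tag{6}$$

We first show that $\bar a=\sup_na_n$ is finite. Let $J=\{n\ge n_0:a_{n+1}>a_n\}$. It suffices to bound $a_{n+1}$ for $n\in J$, so we may suppose that $J$ is infinite. Then $\Delta>0$ by (6), and $(B_1)$ or $(B_2)$ holds. For $n\in J$, (6) and Lemma 4(b) give
$$c_1\hat R_n^2\le\sigma_n\Delta^2,\qquad\|\hat e^{n+1}\|\le\Delta,\qquad\|\hat e^n\|\le2\Delta+c_2\hat R_n.$$
Lemma 5 bounds $\{\hat q^n\}_{n\in J}$, and Lemma 4(b) then bounds $\{\hat q^{n+1}\}_{n\in J}$.

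Summation by parts gives $\sum_{k=n_0}^n(a_k-a_{k+1})/\sigma_k\le\bar a/\sigma_n$. Dividing (6) by $\sigma_n$ and summing, we obtain
$$\Delta_n^2\le\frac1{n+1}\sum_{k=1}^{n+1}\|\hat e^k\|^2\le\Delta^2+O(n^{-1/2}).$$

For the lower bound, fix $\epsilon>0$. There is $\zeta>0$ such that $\|\hat e^k\|\ge\Delta-\epsilon$ for all large $k$ with $\hat R_k\le\zeta$. Otherwise, boundedness and Lemma 4(c) would produce a point $(x,e)\in\mathcal K$ with $\|e\|\le\Delta-\epsilon$.

Summing (6) gives $\sum_{k\le n}\hat R_k^2=O(\sqrt n)$, so only $O(\sqrt n)$ indices $k\le n+1$ have $\hat R_k>\zeta$. Therefore $\liminf_n\Delta_n\ge\Delta-\epsilon$. □

Lemma 6 gives no rate from below. The factor $1+\theta$ makes such a rate unnecessary.

**Theorem 1.** Let Assumptions 1 and 2 hold. Then the sequence $\{(x^n,e^n)\}$ of Algorithm 1 converges strongly to a point $(x^*,e^*)$, where $x^*$ is a $\theta$-solution and $\|e^*\|=\operatorname{gap}(x^*)$. In particular, if $\Omega\ne\emptyset$, then $x^*$ is the solution of (1).

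*Proof.* Put $r=(1+\theta)\Delta$ and $\mathcal K_r=\mathcal K\cap(\mathcal H_1\times\mathbb B_r)$. This closed convex set contains $p^0$. The mapping $\Phi$ is Lipschitz continuous and $\kappa$-strongly monotone for some $\kappa>0$. Hence there is a unique $q^*=(x^*,e^*)\in\mathcal K_r$ with
$$\langle\Phi(q^*),s-q^*\rangle\ge0\quad\text{for all }s\in\mathcal K_r.\tag{7}$$

*Claim 1: $x^*$ is a $\theta$-solution.* Let $x\in S_1$ satisfy $\operatorname{gap}(x)\le\|e^*\|$, and put $e=P_{S_2}(Ax)-Ax$. Then $(x,e)\in\mathcal K_r$, and (7) gives
$$\langle F(x^*),x-x^*\rangle\ge\langle e^*,e^*-e\rangle\ge\|e^*\|\big(\|e^*\|-\operatorname{gap}(x)\big)\ge0.$$
Since $\operatorname{gap}(x^*)\le\|e^*\|\le r$, this proves (2). Taking $x=x^*$ shows that $\|e^*\|=\operatorname{gap}(x^*)$.

*Claim 2: the iterates are bounded.* Fix $\tau\in(0,1]$ and put $p=(1-\tau)q^*+\tau p^0\in\mathcal K$. If $\Delta>0$, the second component of $p$ has norm strictly less than $r$. If $\Delta=0$, that component is zero. Since $0\le r_n\to r$, in both cases $p\in\mathcal H_1\times\mathbb B_{r_n}$ for large $n$.

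Let $R_n$ be the residuals in Step 4. Lemma 4(a) and the projection inequality give, for large $n$,
$$\|s^n-p\|^2\le\|y^n-p\|^2-d_n,\qquad d_n=c_1R_n^2+\|s^n-W(y^n)\|^2.\tag{8}$$
For small $\varepsilon>0$, the mapping $I-\varepsilon\Phi$ is $(1-\kappa\varepsilon/2)$-Lipschitz continuous. As $\|y^n-q^n\|\le2\eta_n$, we eventually have
$$\|q^{n+1}-p\|\le(1-\kappa\varepsilon_n/2)\|q^n-p\|+\varepsilon_n(1+\|\Phi(p)\|).$$
Thus $\{q^n\}$, $\{y^n\}$, and $\{s^n\}$ are bounded. Let $M=\sup_n\|s^n\|$, which does not depend on $\tau$.

*Claim 3: $q^n\to q^*$.* Put $a_n=\|q^n-p\|^2$, so that $\|y^n-p\|^2\le a_n+o(\varepsilon_n)$. Strong monotonicity and (8) give, for large $n$,
$$\begin{aligned}
a_{n+1}&\le(1-2\kappa\varepsilon_n)\|s^n-p\|^2+2\varepsilon_n\langle\Phi(p),p-s^n\rangle+O(\varepsilon_n^2)\\
&\le(1-2\kappa\varepsilon_n)a_n+2\varepsilon_nb_n,
\end{aligned}$$
where
$$b_n=\langle\Phi(p),p-s^n\rangle-\frac{d_n}{4\varepsilon_n}+o(1).$$
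Define
$$\psi(\tau)=\sup\big(\{0\}\cup\{\langle\Phi(p),p-s\rangle:s\in\mathcal K_r,\ \|s\|\le M\}\big).$$

We show that $\limsup_nb_n\le\psi(\tau)$. The sequence $\{b_n\}$ is bounded above, and we may suppose that its upper limit is finite. Take a subsequence realizing this limit on which $s^n\rightharpoonup s$. Along it, $d_n=O(\varepsilon_n)$. Hence $R_n\to0$ and, by Lemma 4(b), $y^n-s^n\to0$. Lemma 4(c) gives $s\in\mathcal K$, and $r_n\to r$ gives $s\in\mathcal K_r$. The bound follows.

By Lemma 3,
$$\limsup_{n\to\infty}\|q^n-q^*\|\le\|p-q^*\|+\sqrt{\psi(\tau)/\kappa}.$$
Now let $\tau\to0$. Then $p\to q^*$, and $\langle\Phi(p),p-s\rangle\to\langle\Phi(q^*),q^*-s\rangle$ uniformly for $\|s\|\le M$. By (7), $\psi(\tau)\to0$. □

**Remark 2.** Under the assumptions of Theorem 1, let $x^\dagger$ be the unique point of $\operatorname{Sol}(\Omega_0,F)$. Any $\theta$-solutions $x_\theta$ converge strongly to $x^\dagger$ as $\theta\to0$. Indeed, (2) with $x=x^\dagger$ gives
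$$\kappa\|x_\theta-x^\dagger\|^2\le\langle F(x^\dagger),x^\dagger-x_\theta\rangle.$$
So the family is bounded. Its weak cluster points as $\theta\to0$ lie in $\Omega_0$, and hence the right side has upper limit at most zero.

## 4 Necessity of boundedness

Fix $C,Q,A$ and a mapping $F$ satisfying $(A_1)$. We allow a method to know these data and $F_2$ completely. It learns about $F_1$ through exact evaluations.

**Definition 2.** A *method* produces query points $z^n\in\mathcal H_1$ and outputs $x^n\in\mathcal H_1$, $n\ge0$. For each $F_2$, these are measurable functions of a random seed and of $F_1(z^0),\dots,F_1(z^{n-1})$. A method is *safe* on a class of pairs $(F_1,F_2)$ if the following hold for each pair in the class:

(i) if $\Omega\neq\emptyset$, then almost surely some subsequence of $\{x^n\}$ converges weakly to a point of $\Omega$;

(ii) if $\Omega=\emptyset$, then $\{x^n\}$ is bounded with positive probability.

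Allowing one query per step is no restriction, because outputs may be repeated. Safety demands much less than Theorem 1 provides: it ignores $F$ and asks for no accuracy on inconsistent problems.

Let $\mathcal G$ be the class of pairs of $1$-Lipschitz continuous gradients of convex functions for which $S_1$, $S_2$, and $\Omega_0$ are nonempty. These pairs satisfy $(A_2)$ and $(A_3)$.

Our construction follows the resisting-oracle idea of Nemirovsky and Yudin [12], with smoothing by infimal convolution as in [9]. We use Moreau's theorem [3]: for a continuous convex function $f$, the mapping $I-\operatorname{prox}_f$ is the $1$-Lipschitz continuous gradient of a convex function with the same minimizers as $f$. Also, $p=\operatorname{prox}_f(x)$ if and only if $x-p\in\partial f(p)$.

Fix a unit vector $c\in\mathcal H_1$ and a countable family of closed convex sets, each containing the line $\mathbb Rc$. A *chain* is a sequence $D_0\supset D_1\supset\cdots$ from this family. For $h\in(0,1)$, let $I_k(h)=2^{-k}[\lfloor2^kh\rfloor,\lfloor2^kh\rfloor+1]$. With a pair $(D,h)$ we associate
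$$X_k=\{x\in D_k:\langle c,x\rangle\in I_k(h)\},\qquad X_\infty=\bigcap_kX_k=\Big\{x\in\bigcap_kD_k:\langle c,x\rangle=h\Big\},$$
$$f(x)=\sup_{k\ge0}2^{-k}\big(\operatorname{dist}(x,X_k)-2^{-k}\big),\qquad G_{D,h}=I-\operatorname{prox}_f.\tag{9}$$
Two pairs *agree up to $N$* if they have the same $D_k$ and $I_k$ for $k\le N$.

**Lemma 7.** (a) The mapping $G_{D,h}$ is the $1$-Lipschitz continuous gradient of a convex function. If $C\cap X_\infty\ne\emptyset$, then $\operatorname{Sol}(C,G_{D,h})=C\cap X_\infty$.

(b) For $x\notin X_\infty$ there is an integer $N(x)$, Borel measurable in $x$, such that $G_{D',h'}(x)=G_{D,h}(x)$ whenever $(D',h')$ agrees with $(D,h)$ up to $N(x)$.

*Proof.* Since $hc\in X_k$, the $k$th term in (9) lies between $-4^{-k}$ and $2^{-k}(\|x\|+1)$. Thus $f$ is finite, nonnegative, convex, and $1$-Lipschitz continuous. It vanishes at $x$ exactly when $\operatorname{dist}(x,X_k)\le2^{-k}$ for all $k$. As the sets $X_k$ are closed and nested, this means $x\in X_\infty$. This proves (a).

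The inequality $s(d-s)\le d^2/4$ gives $0\le f\le\frac14\operatorname{dist}(\cdot,X_\infty)^2$, so $\partial f=\{0\}$ on $X_\infty$. Hence, if $x\notin X_\infty$, then $p=\operatorname{prox}_f(x)\notin X_\infty$ and $f(p)>0$. Let $N(x)$ be the least $N\ge0$ with
$$2^{-N}(\|p\|+1)<f(p).$$
Both sides are continuous in $x$, so $N(x)$ is Borel measurable.

The strict inequality persists in a neighborhood of $p$. There, for either pair, the terms of (9) with $k>N(x)$ do not affect the supremum. The two functions therefore coincide near $p$, and both have $x-p$ as a subgradient at $p$. This proves (b). □

**Lemma 8.** Fix a method, a mapping $F_2$, and $\rho\in(0,1]$. There is $h\in(0,\rho)$ with the following property. Suppose that $D$ is a chain, $M\ge0$, and $\sup_n\|x^n\|>M$ almost surely for $F_1=G_{D,h}$. Then for every $\epsilon>0$ there are an integer $N$ and an event of probability at least $1-\epsilon$ on which $\sup_n\|x^n\|>M$ for every $F_1=G_{D',h}$ such that $D'$ agrees with $D$ up to $N$.

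*Proof.* There are countably many finite initial segments $\pi=(D_k,I_k(h))_{k\le N}$. For each one, choose a pair beginning with $\pi$, and let $z^{n,\pi}$ be the queries made on the corresponding mapping. The countably many random variables $\langle c,z^{n,\pi}\rangle$ have countably many atoms in total. Choose $h\in(0,\rho)$ different from all of them. Outside one null set of seeds, $\langle c,z^{n,\pi}\rangle\ne h$ for all $n$ and $\pi$.

Fix such a seed and any chain $D$. We claim that every query on $G_{D,h}$ satisfies $\langle c,z^n\rangle\ne h$. Suppose this holds for $z^0,\dots,z^{n-1}$, so that these points lie outside $X_\infty$. Take an initial segment $\pi$ of $(D,h)$ extending beyond $N(z^i)$ for all $i<n$. By Lemma 7(b), the first $n$ queries and answers are the same for $(D,h)$ and for the pair chosen for $\pi$. Hence $z^n=z^{n,\pi}$, and the claim follows by induction.

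Now let $m$ be the first index with $\|x^m\|>M$. The random variable $\max_{i<m}N(z^i)$, taken to be zero if $m=0$, is almost surely finite. Choose $N$ that bounds it with probability at least $1-\epsilon$. On that event, Lemma 7(b) shows that every chain agreeing with $D$ up to $N$ produces the same $x^m$. □

**Theorem 2.** Suppose that $\dim\mathcal H_1\ge3$, that $\operatorname{rank}A\ge2$, and that $A\bar x\in\operatorname{int}Q$ for some $\bar x\in\operatorname{int}C$. The following are equivalent.

(i) $\Gamma$ is bounded.

(ii) For every $\theta>0$ and all $F_1,F_2$ satisfying Assumption 1, the sequence $\{x^n\}$ of Algorithm 1 converges strongly to a $\theta$-solution.

(iii) Some method is safe on $\mathcal G$.

*Proof.* After translating both spaces, we may take $\bar x=0$. Then $0\in\operatorname{int}\Gamma$, and $\mathbb B_{r_0}\subset Q$ for some $r_0>0$.

By convexity, $\frac{r_0}{r_0+r}\Gamma_r\subset\Gamma$ for every $r>0$. So (i) implies $(B_1)$, and Theorem 1 gives (ii). Clearly (ii) implies (iii).

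Suppose now that $\Gamma$ is unbounded and that some method is safe on $\mathcal G$.

*Choice of directions.* Take $g^m\in\Gamma$ with $\|g^m\|\to\infty$ and $u^m=g^m/\|g^m\|\rightharpoonup u$, where $u=0$ is allowed. Since $\operatorname{rank}A\ge2$, the range of $A$ contains a nonzero vector $\varphi\perp Au$. Then $a=A^*\varphi$ is nonzero and orthogonal to $u$. Scale $\varphi$ so that $\|a\|=1$. Choose a unit vector $c$ orthogonal to $a$ and $u$, and put $V=\{a,c\}^\perp$. Then $P_Vu^m-u^m\to0$.

For fixed $s>0$ and large $m$, both $2su^m$ and $2s(P_Vu^m-u^m)$ lie in $\Gamma$. So does their midpoint $sP_Vu^m$, whose norm tends to $s$. Thus $\Gamma\cap V$ is unbounded. By the uniform boundedness principle, there is a unit vector $\ell\in V$ such that $\langle\ell,\cdot\rangle$ is unbounded above on $\Gamma\cap V$.

Choose $\rho\in(0,1)$ with $\mathbb B_{4\rho}\subset\Gamma$ and $\rho(\|A\|+\|\varphi\|^{-1})\le r_0$. Define
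$$Z=\{y:\langle\varphi,y\rangle\ge\rho\},\qquad F_2=I-P_Z,\qquad E_j=\{x:0\le j\langle a,x\rangle\le\rho\langle\ell,x\rangle\}\quad(j\ge1).$$
The mapping $F_2$ is the gradient of $\frac12\operatorname{dist}(\cdot,Z)^2$, and $\rho\varphi/\|\varphi\|^2\in Q\cap Z$. Hence $S_2=Q\cap Z$. The sets $E_j$ decrease and contain $\mathbb Rc$. We form chains from them and take $h\in(0,\rho)$ from Lemma 8. Since $hc\in C$, Lemma 7(a) describes $S_1$ for every $F_1=G_{D,h}$.

*Consistent problems.* If $D$ is eventually equal to $E_j$, then
$$\Omega=\{x\in\Gamma\cap E_j:\langle c,x\rangle=h,\ \langle a,x\rangle\ge\rho\}.$$
Choose $g\in\Gamma\cap V$ with $\langle\ell,g\rangle\ge2j$. The midpoint of $g$ and $2\rho a+2hc$ belongs to $\Omega$, so the problem is consistent. Every $x\in\Omega$ satisfies $\|x\|\ge\langle\ell,x\rangle\ge j$. By safety and weak lower semicontinuity of the norm, $\sup_n\|x^n\|>j-1$ almost surely.

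*Diagonal construction.* Let $D^1$ be constantly $E_1$, and put $N_0=0$. Given a chain $D^j$ eventually equal to $E_j$, apply Lemma 8 with $M=j-1$ and $\epsilon=2^{-j}$. Enlarge the resulting index $N_j$ so that $N_j>N_{j-1}$ and $D^j_{N_j}=E_j$. Obtain $D^{j+1}$ by replacing all terms after $N_j$ with $E_{j+1}$.

There is a chain $D$ that agrees with each $D^j$ up to $N_j$. By the Borel–Cantelli lemma, the outputs for $F_1=G_{D,h}$ are almost surely unbounded. For this mapping,
$$S_1=\{x\in C:\langle a,x\rangle=0,\ \langle\ell,x\rangle\ge0,\ \langle c,x\rangle=h\}.$$
On $S_1$ we have $\operatorname{gap}(x)\ge\operatorname{dist}(Ax,Z)=\rho/\|\varphi\|$. Equality holds at $hc$, because $hAc+\rho\varphi/\|\varphi\|^2\in Q\cap Z$. The pair is therefore inconsistent and belongs to $\mathcal G$, which contradicts safety. □

**Remark 3.** The mappings in this proof depend on at most three coordinates, so they also have property (W). Theorem 2 therefore remains true within the class of mappings of [15]. For instance, the constraints of [15, Example 1] are two half-spaces linked by a rank-two operator from $\mathbb R^4$ to $\mathbb R^2$. They are strictly feasible and $\Gamma$ is unbounded, so they admit no safe method.

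Condition $(B_1)$ concerns the known constraints, whereas $(B_2)$ concerns the unknown set $\Omega_0$. The next theorem shows that the restriction on dimension in $(B_2)$ cannot be removed by any method.

**Theorem 3.** Let $C=\mathcal H_1$, $Q=\mathcal H_2$, and $A\ne0$. Consider the class of monotone Lipschitz continuous pairs for which $S_1,S_2,\Omega_0$ are nonempty and $\Omega_0$ is bounded. Some method is safe on this class if and only if $\dim\mathcal H_1<\infty$. If $\dim\mathcal H_1=\infty$, no method is safe even on the pairs in $\mathcal G$ with $S_1$ compact.

*Proof.* In finite dimensions, Theorem 1 applies with $(B_2)$. Let $\dim\mathcal H_1=\infty$, and suppose that a method is safe on the pairs in $\mathcal G$ with $S_1$ compact.

Choose $\varphi$ so that $a=A^*\varphi$ is a unit vector. Extend $a$ to an orthonormal sequence $a,c,\ell_1,\ell_2,\dots$ with closed span $U$, and put $\ell=\sum_i\ell_i/i$. Let $F_2=I-P_Z$ with $Z=\{y:\langle\varphi,y\rangle\ge1\}$, so that $S_2=Z$. For $m\ge1$ and $k\ge0$, define
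$$E_{m,k}=\{x\in U:0\le\langle a,x\rangle\le\langle\ell,x\rangle,\ \ \langle\ell_m,x\rangle\le m,\ \ \langle\ell_i,x\rangle=0\text{ for }i\le k,\ i\ne m\}.$$
These closed convex sets contain $\mathbb Rc$ and decrease in $k$. Moreover,
$$E_{m',k}\subset E_{m,k}\quad\text{if }m\le k<m'.\tag{10}$$
Take $h$ from Lemma 8 for this family, with $\rho=1$.

If $D_k=E_{m,k}$ for all large $k$ and $F_1=G_{D,h}$, then $S_1$ is the triangle
$$\{hc+sa+t\ell_m:0\le s\le t/m\le1\}.$$
In that case $\Omega=\{hc+a+m\ell_m\}$, so $\sup_n\|x^n\|>m$ almost surely.

Start with $m_1=1$ and $D^1_k=E_{1,k}$. Given $D^j$, take $N_j\ge m_j$ from Lemma 8 with $M=m_j$ and $\epsilon=2^{-j}$. Put $m_{j+1}=N_j+1$. Let $D^{j+1}$ agree with $D^j$ up to $N_j$, and let $D^{j+1}_k=E_{m_{j+1},k}$ for $k>N_j$. By (10), this is a chain.

As in Theorem 2, the outputs for the limiting chain $D$ are almost surely unbounded. On $\bigcap_kD_k$ all coordinates $\langle\ell_i,x\rangle$ vanish, and hence so does $\langle a,x\rangle$. Thus $S_1=\Omega_0=\{hc\}$, while $A(hc)\notin Z$. This contradicts safety. □

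## 5 Application to production and consumption systems

The model of [15, Section 4] has the production set $C=\{x\in\mathbb R^N_+:Bx\le b\}$, the consumption set $Q=\{y\in\mathbb R^M_+:y\ge d\}$, and $F_1=F_2=I$. Hence $S_1=\{P_C(0)\}$ and $S_2=\{P_Q(0)\}$, and the problem is consistent exactly when $AP_C(0)=P_Q(0)$. For $b\ge0$ and $d\ge0$, these points are $0$ and $d$. Thus $\Delta=\|d\|$, and every nonzero demand makes the problem inconsistent.

**Example 1.** Take $C=[0,2]$, $Q=[1,\infty)$, and $A=F=F_1=F_2=I$ on $\mathbb R$. By Theorem 1, Algorithm 1 gives $x^n\to0$, $e^n\to1$, and $\Delta_n\to1$.

In contrast, the iterates of [15, Algorithm 1] cannot converge to the only point of $S_1$. In the notation of that paper, $x^n\to0$ would give $t^n=u^n\to0$. For large $n$ we would then have $v^n=1$, $\mu_n\le\mu<1$, and
$$x^{n+1}=(1-\varepsilon_n)\big(t^n+\rho_n(1-\mu_n)(1-u^n)\big).$$
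Since $\inf_n\rho_n>0$, the right side has a positive lower limit, a contradiction. This does not conflict with [15, Theorem 1], whose consistency hypothesis fails here.

With more general costs, $S_1$ need not be a single point. Finite capacities are then enough.

**Corollary 1.** In the model above, let $C$ be nonempty and bounded. Let $F_1,F_2$ be Lipschitz continuous and pseudomonotone on $C$ and $Q$, with $S_2\ne\emptyset$. Let $F=\nabla f$, where $f$ is strongly convex with Lipschitz continuous gradient. Then the sequence $\{x^n\}$ of Algorithm 1 converges to a plan $x^*\in S_1$ with
$$\operatorname{gap}(x^*)\le(1+\theta)\Delta\qquad\text{and}\qquad f(x^*)\le\min_{x\in\Omega_0}f(x).$$

*Proof.* Property (W) and $(B_1)$ hold, and $S_1\ne\emptyset$ because $C$ is compact and $F_1$ is continuous. Theorem 1 gives (2). For $x\in\Omega_0$, convexity then gives $f(x)-f(x^*)\ge\langle F(x^*),x-x^*\rangle\ge0$. □

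## 6 Conclusions

Under Assumption 1, one iteration solves every consistent BSVIP and converges strongly to a $\theta$-solution of every inconsistent one satisfying $(B_1)$ or $(B_2)$. For strictly feasible constraints with $\dim\mathcal H_1\ge3$ and $\operatorname{rank}A\ge2$, boundedness of $\Gamma$ is exactly what allows the consistency hypothesis to be dropped. For unconstrained monotone problems with $A\ne0$, a nonempty bounded set of best compromises suffices exactly when $\mathcal H_1$ is finite-dimensional.

Theorem 2 does not cover smaller dimensions or ranks, or constraints without a strictly feasible point. Classifying these cases is a natural next step.
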